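\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Exponentially Strong Low Degree Hardness and the Gap Threshold\\ for Stable Local Optima in the Sherrington--Kirkpatrick Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

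\begin{document}
\maketitle

\begin{abstract}
\noindent A configuration of the Sherrington--Kirkpatrick model is $\gamma$-gapped if every spin flip lowers its energy by at least $2\gamma$. For fixed $\gamma>0$, Huang and Sellke showed that normalized polynomials of degree $D=o(N)$ find such a state with probability at most $(D/N)^{\Omega(1)}$. We improve this bound to $\exp(-\widetilde\Omega(\sqrt{N/D}))$. We also prove the bound $\exp(-\widetilde\Omega(N/D^2))$, which requires no normalization and has an exponent of optimal order at constant degree. In addition, we let the gap vanish with $N$: normalized polynomials of degree $o(\gamma^2N/\log(e/\gamma))$ fail even if a fraction $c\gamma^2/\log(e/\gamma)$ of the spins may violate the gap condition. Hardness therefore persists down to $\gamma=N^{-1/2+o(1)}$. Two algorithms match these thresholds up to logarithmic factors. The first runs in polynomial time and leaves a fraction $O(\gamma^2\log(e/\gamma))$ of violations. The second runs in quasi-polynomial time and reaches the gap $N^{-1/2}\log^{-3}N$ with no violations. The exponential bounds are proved by restricting the algorithm to a random sphere of instances and counting sign patterns.
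\end{abstract}

\section{Introduction}

Glassy systems that relax at low temperature are observed to end in marginally stable states, which small perturbations can rearrange \cite{MW}. This happens although their landscapes may contain many strictly stable local optima. Behrens, Arpino, Kivva and Zdeborov\'a \cite{BAKZ} proposed a computational explanation: no efficient algorithm can find the stable optima. Minzer, Sah and Sawhney \cite{MSS} made a similar conjecture.

Huang and Sellke \cite{HS} gave rigorous evidence for this in the Sherrington--Kirkpatrick (SK) model. They proved that a polynomial of degree $o(N)$, with a bounded second moment, has probability $o(1)$ to find a local optimum with a constant gap. Their theorem leaves three questions.

First, how small is the success probability? Solutions are easy to verify, so an algorithm can be restarted until it succeeds. Beyond logarithmic degree the bound of \cite{HS} is inverse polynomial, and does not exclude success after polynomially many runs. Second, is the second moment assumption needed? It rules out polynomials whose typical values are far below their $L^2$ norm. Third, how large must the gap be for the problem to become hard? Local optima with no gap requirement can be found in polynomial time \cite{ABPW}.

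We prove exponential and stretched exponential bounds on the success probability, remove the moment assumption up to degree $N^{1/2-o(1)}$, and place the transition at gap $N^{-1/2+o(1)}$.

\subsection{Model and Main Results}

Let $G=(g_{ij})\in\R^{N\times N}$ have IID standard Gaussian entries. Let $J$ be the symmetric matrix with zero diagonal and $J_{ij}=(g_{ij}+g_{ji})/\sqrt N$ for $i\ne j$. For $\sigma\in\Sigma_N=\{-1,1\}^N$, the Hamiltonian and the local fields are
\[
H_G(\sigma)=\tfrac12\la\sigma,J\sigma\ra,\qquad h_i(\sigma)=\sigma_i(J\sigma)_i .
\]
Flipping spin $i$ lowers $H_G$ by $2h_i$. Up to a term independent of $\sigma$, this is the Hamiltonian of \cite{HS}, and $h_i$ is their $\sigma_iL_i$.

\begin{definition}
The set of \textbf{$(\gamma,\delta)$-gapped states} is
\[
S(\gamma,\delta;G)=\big\{\sigma\in\Sigma_N:\ |\{i:h_i(\sigma)<\gamma\}|\le\delta N\big\}.
\]
Elements of $S(\gamma,0;G)$ are called \textbf{$\gamma$-gapped}.
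\end{definition}

We use the algorithms of \cite{HS}. An algorithm is a measurable map $\cA^\circ(G,\omega)\in\R^N$, where $\omega$ is an independent seed. Its output is rounded using independent thresholds $U\sim\mathrm{Unif}([-1,1]^N)$:
\[
\cA(G,\omega,U)=\sign\big(\cA^\circ(G,\omega)-U\big).
\]
The sign acts coordinatewise, with $\sign(0)=1$. We say $\cA^\circ$ is $L$-Lipschitz (in the Euclidean norms), or has degree $D$, if for every $\omega$ the map $G\mapsto\cA^\circ(G,\omega)$ is $L$-Lipschitz, or is a polynomial of degree at most $D$.

Our main theorem is non-asymptotic, so all of its parameters may depend on $N$.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,c,C>0$ with the following property. Let $N\ge1$ and $\gamma\in(0,1]$, and set
\begin{equation}\label{eq:delta}
\delta=\frac{c_0\gamma^2}{\log(e/\gamma)},\qquad p=\P\big[\cA(G,\omega,U)\in S(\gamma,\delta;G)\big].
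\end{equation}
\begin{enumerate}[label=(\Roman*)]
\item\label{it:lip} If $\cA^\circ$ is $L$-Lipschitz with $L\ge1$, then $p\le C\exp(-c\delta N/L^2)$.
\item\label{it:ptf} If $\cA^\circ$ has degree $D\ge1$, with arbitrary coefficients, then
\[
p\le C\exp\Big(-\frac{c\,\delta^2N}{D^2\log^2(D/\delta)}\Big).
\]
\item\label{it:norm} If $\cA^\circ$ has degree $D\in[1,N]$ and $\E\|\cA^\circ(G,\omega)\|^2\le BN$ with $B\ge1$, then
\[
p\le\frac{C\sqrt B}{\delta}\exp\Big(-\frac{c\,\delta\sqrt{N/D}}{\log(eN/D)}\Big).
\]
\item\label{it:small} Under the assumptions of \ref{it:norm}, also $p\le C\big(BD/(\delta N)\big)^{1/3}$.
\end{enumerate}
\end{theorem}

The set $S(\gamma,\delta;G)$ shrinks as $\gamma$ increases or $\delta$ decreases. The theorem therefore also covers larger gaps and smaller tolerances, including $\gamma$-gapped states.

\subsection{Discussion of the Bounds}

To our knowledge, the best previous bounds for these algorithm classes are those of \cite[Theorem 1.1]{HS}. There $\gamma$, $L$ and $B$ are fixed, and $\delta$ is an unspecified function of $\gamma$. In that regime, part \ref{it:lip} recovers their Lipschitz bound, and the bounds for polynomials compare as follows.
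\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
Degree & Huang and Sellke & Theorem~\ref{thm:main}\\\hline
$D=O(1)$ & $\exp(-\Omega(N^{1/(3D)}))$ & $\exp(-\Omega(N))$\\
$D=\log^aN$, $a\ge1$ & $N^{-\Omega(1)}$ & $\exp(-N/\log^{2a+o(1)}N)$\\
$D=N^a$, $0<a\le1/3$ & $N^{-\Omega(1)}$ & $\exp(-N^{1-2a-o(1)})$\\
any $D=o(N)$ & $(D/N)^{\Omega(1)}$ & $\exp(-(N/D)^{1/2-o(1)})$
\end{tabular}
\end{center}
Our first three rows need no moment assumption. The first is optimal, because a fixed vector is $\gamma$-gapped with probability $e^{-O(N)}$ by Slepian's inequality.

By a union bound, long lists of algorithms fail too. For example, for some $K=\exp(N/\mathrm{polylog}\,N)$, with high probability none of $K$ runs of polylogarithmic degree finds a gapped state. Theorem~\ref{thm:advice} extends \ref{it:ptf} to polynomials with many real parameters that are tuned, with unlimited computation, after seeing $G$.

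For vanishing gaps, part \ref{it:small} gives strong low degree hardness in the sense of \cite{HS} up to degree $o(\gamma^2N/\log(e/\gamma))$. If $\gamma=N^{-a}$ with $0<a<1/2$, this is $o(N^{1-2a}/\log N)$.

\paragraph{Related work.}
The existence of gapped states for small constant $\gamma$ is due to \cite{MSS,DGZ}. Sellke \cite{Sel} showed that they are bottlenecks for low temperature Glauber dynamics. Low degree hardness for random optimization began with \cite{GJW}, which builds on the overlap gap property \cite{GS}. Gong, Huang, Li and Sellke \cite{GHLS} recently showed, without an overlap gap, that stable algorithms locate isolated perceptron solutions with probability at most $0.85$. They also treat sublinear isolation distances. For signs of unnormalized polynomials, lower bounds are known in hypothesis testing \cite{DKLP}, and Kane \cite{Kane} bounded the Gaussian noise sensitivity. Inserting Kane's bound into the argument of \cite{HS} would give at best an inverse polynomial bound on the success probability.

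\paragraph{What remains open.}
We do not know whether $p\le e^{-cN}$ holds for all $D\le cN$ at fixed $\gamma$. Remark~\ref{rem:barrier} shows that our landscape estimate alone cannot give an exponent of larger order than $(N/D)\log(eD)$. Part \ref{it:ptf} says nothing for $D\ge\sqrt N$. For $\gamma\le N^{-1/4}$, our only nontrivial bound for polynomials is \ref{it:small}.

\subsection{Matching Algorithms}

The next theorem shows that the tolerance $\delta\approx\gamma^2$ and the range $\gamma\gg N^{-1/2}$ mark the limits of computational hardness, up to logarithmic factors. Running times count real arithmetic operations and random samples.

\begin{theorem}\label{thm:alg}
There is an absolute constant $C$ such that the following hold as $N\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item\label{it:a} A randomized polynomial time algorithm outputs, with probability $1-o(1)$, a state $\sigma$ with $\min_ih_i(\sigma)\ge-1/N$ and
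\[
\sigma\in S\big(\gamma,\,C\gamma^2\log(e/\gamma);\,G\big)\quad\text{for all }\gamma\in[N^{-1/2},1].
\]
\item\label{it:b} For $\gamma=N^{-1/2}\log^{-3}N$, a randomized algorithm with running time $\exp(O(\log^3N))$ outputs a $\gamma$-gapped state with probability $1-o(1)$.
\item\label{it:c} For $\gamma\in[N^{-1/2},1/2]$, a randomized polynomial time algorithm outputs a $\gamma$-gapped state with probability at least $\exp(-C\gamma^2\log(e/\gamma)N)$, over $G$ and its own randomness.
\end{enumerate}
\end{theorem}

These algorithms use local search. We do not claim that low degree polynomials can implement them.

\subsection{Proof Ideas}

\paragraph{Lower bounds.}
Proposition~\ref{prop:pair} says that every rule for selecting a gapped state is unstable. On two instances with correlation $1-t$, the probability that it selects nearby gapped states is $O(e^{-ctN})$. The reason is that a gapped state is the center of a well whose free energy is of order $N$. Noise lowers this free energy by an amount of order $tN$. By symmetry, however, the second instance has the larger value half of the time. As in the conditional obstruction of \cite{HS}, it matters that the selected state depends only on its own instance.

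A stability argument would now subtract the probability that the algorithm is unstable. For polynomials of growing degree, the known bounds on this probability are too weak to give exponential estimates. We use a pigeonhole argument instead. Consider the instances $G_u$ indexed by a random $k$-dimensional sphere, and fix $\gamma$. By Warren's theorem, the outputs of a degree $D$ polynomial on this sphere fall into $\widetilde O(D)^k$ clusters. Two random points of the sphere are therefore both successful and in the same cluster with probability at least $p^2/\widetilde O(D)^k$. Proposition~\ref{prop:pair} bounds this probability by $O(k/N)^{k/2}$. Taking $k$ slightly smaller than $N/D^2$ gives \ref{it:ptf}. Restriction to a circle, the case $k=1$, is the idea behind Kane's bound \cite{Kane}.

For \ref{it:norm} we use a smaller sphere, on which a normalized polynomial is exponentially close to one of lower degree. For \ref{it:lip} and \ref{it:small} we show that successful rounding must be nearly deterministic, which lets us work in $\ell^2$ at the scale $\sqrt{\delta N}$.

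\paragraph{Algorithms.}
If many more than $\gamma^2N$ spins have fields below $\gamma$, flipping a suitable subset of them raises the energy. This is the stability argument for a pseudogap from physics \cite{PP,MW}, which we make uniform in $\sigma$ and constructive. To remove the last violations, we resample the couplings on a matching, rerun the search, and test the result on the true instance. An anti-concentration estimate shows that one of the reruns has a positive margin.

\subsection{Notation and Preliminaries}

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\Delta$ for Hamming distance and $\|\cdot\|$ for the Euclidean or operator norm. For $T\subseteq[N]$, let $J_T$ be the principal submatrix on $T$, let $\sigma_T$ agree with $\sigma$ on $T$ and vanish elsewhere, and let $\sigma^T=\sigma-2\sigma_T$. Then
\begin{equation}\label{eq:flip}
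H_G(\sigma^T)=H_G(\sigma)-2\sum_{i\in T}h_i(\sigma)+2\la\sigma_T,J\sigma_T\ra .
\end{equation}

For a unit vector $v$, the Gaussian $\la v,Jv\ra$ has variance at most $4/N$. The unit sphere of $\R^n$ has a $1/4$-net of size at most $9^n$, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. A union bound gives the following version of \cite[Proposition 2.2]{HS}:
\begin{equation}\label{eq:net}
\P\Big[\max_{|T|\le n}\|J_T\|>x\Big]\le2(9eN/n)^ne^{-x^2N/32},\qquad n\in[N],\ x>0.
\end{equation}

A pair $(G,G')$ is \emph{$\rho$-correlated} if $G'=\rho G+\sqrt{1-\rho^2}\,W$ for an independent copy $W$ of $G$. Such a pair is exchangeable. If $f$ is a vector-valued polynomial and $b_j$ is the squared $L^2$ norm of its degree $j$ Hermite component, then \cite[Chapter 11]{OD}
\begin{equation}\label{eq:hermite}
\E\la f(G),f(G')\ra=\sum_jb_j\rho^j .
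\end{equation}

In Sections~\ref{sec:pair}--\ref{sec:small}, $\delta$ is given by \eqref{eq:delta}, and we write $m=\delta N$ and $S(G)=S(\gamma,\delta;G)$. Since $\log(e/\delta)\le\log(1/c_0)+3\log(e/\gamma)$, we can fix $c_0$ so small that
\begin{equation}\label{eq:c0}
\delta\log(e/\delta)\le10^{-10}\gamma^2\qquad\text{for all }\gamma\in(0,1].
\end{equation}
We assume $m\ge1$, as otherwise the claimed hardness bounds are trivial for large $C$. In particular $N\ge10^{10}$.

\section{Instability of Gapped States}\label{sec:pair}

\subsection{Preliminary Estimates}

Let $\cG$ be the set of $G$ such that
\[
\|J\|\le12,\qquad\max_{|T|\le100m}\|J_T\|\le\gamma/8,\qquad\min_{\sigma\in\Sigma_N}\|J\sigma\|_1\ge N/10 .
\]

\begin{lemma}\label{lem:good}
We have $\P[G\notin\cG]\le5e^{-\gamma^2N/3000}$.
\end{lemma}
\begin{proof}
By \eqref{eq:net}, the first condition fails with probability at most $2e^{-N}$. By \eqref{eq:net} and \eqref{eq:c0}, the second fails with probability at most
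\[
2\exp\big(100\delta\log(1/\delta)N-\gamma^2N/2048\big)\le2e^{-\gamma^2N/3000}.
\]
For fixed $\sigma$, the Gaussian vector $J\sigma$ has covariance $\frac2N((N-2)I+\sigma\sigma^\top)\succeq I$, so its density is at most $(2\pi)^{-N/2}$. The $\ell^1$ ball of radius $N/10$ has volume $(N/5)^N/N!\le(e/5)^N$. Thus $\P[\|J\sigma\|_1<N/10]\le4^{-N}$, and the third condition fails with probability at most $2^{-N}$.
\end{proof}

Define the local partition function
\[
Z_G(\sigma,r)=\sum_{\tau:\,\Delta(\sigma,\tau)\le r}e^{\beta H_G(\tau)},\qquad\beta=\frac2\gamma\log(e/\delta).
\]
Part (ii) of the next lemma is a form of the bottleneck estimate of \cite{Sel}. To allow $\delta$ nearly as large as $\gamma^2$, we do not estimate the fields of the violating spins. We compare configurations that agree on those spins.

\begin{lemma}\label{lem:well}
Let $G\in\cG$ and $\sigma\in S(G)$. Then:
\begin{enumerate}[label=(\roman*)]
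\item $H_G(\tau)\ge N/40$ whenever $\Delta(\sigma,\tau)\le100m$.
\item $Z_G(\sigma,100m)\le2Z_G(\sigma,2m)$.
\item No $\tau\in S(G)$ satisfies $3m\le\Delta(\sigma,\tau)\le100m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) At most $m$ fields are negative, so
\[
2H_G(\sigma)=\sum_ih_i(\sigma)\ge\|J\sigma\|_1-2\sqrt m\,\|J\sigma\|\ge N/10-24\sqrt\delta N .
\]
Also $|H_G(\tau)-H_G(\sigma)|=\frac12|\la\tau-\sigma,J(\tau+\sigma)\ra|\le240\sqrt\delta N$. The claim follows from $\delta\le10^{-10}$.

(ii) Let $2m<|T|\le100m$ and $T_0=\{i\in T:h_i(\sigma)<\gamma\}$, so that $|T_0|\le m\le|T|/2$. By \eqref{eq:flip},
\[
H_G(\sigma^T)-H_G(\sigma^{T_0})\le-2\gamma|T\setminus T_0|+\frac\gamma4(|T|+|T_0|)\le-\frac{\gamma|T|}2 .
\]
The state $\sigma^{T_0}$ contributes to $Z_G(\sigma,2m)$. Hence $e^{\beta H_G(\sigma^T)}\le(\delta/e)^{|T|}Z_G(\sigma,2m)$. For $j>2m$ there are $\binom Nj\le(e/(2\delta))^j$ sets of size $j$. Their total contribution is at most $\sum_{j\ge1}2^{-j}Z_G(\sigma,2m)$.

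(iii) Let $\tau=\sigma^T\in S(G)$ with $|T|\le100m$. For $i\in T$ we have $h_i(\sigma)+h_i(\tau)=2\sigma_i(J\sigma_T)_i$. The left side is at least $2\gamma$ for all but $2m$ of these indices. Therefore $(|T|-2m)\gamma^2\le\|J_T\|^2|T|\le\gamma^2|T|/64$, which gives $|T|<3m$.
\end{proof}

\subsection{Main Argument}

A \emph{selection rule} is any measurable map $\sigma:\R^{N\times N}\to\Sigma_N$. Its success set is
\[
\cE_\sigma=\{G\in\cG:\sigma(G)\in S(G)\}.
\]

\begin{proposition}\label{prop:pair}
Let $c_1=1/25600$. For every selection rule $\sigma$, every $t\in[0,1]$, and a $(1-t)$-correlated pair $(G,G')$,
\begin{equation}\label{eq:pair}
\P\big[G,G'\in\cE_\sigma,\ \Delta(\sigma(G),\sigma(G'))\le50m\big]\le6e^{-c_1tN}.
\end{equation}
\end{proposition}
\begin{proof}
Assume $t>0$. Let $E$ be the event in \eqref{eq:pair}, write $\sigma=\sigma(G)$ and $\sigma'=\sigma(G')$, and put $V(G)=Z_G(\sigma(G),100m)$. The event $E$ is symmetric in $G$ and $G'$, so exchangeability gives
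\begin{equation}\label{eq:exch}
\P[E]\le2\,\P[E,\ V(G')\ge V(G)].
\end{equation}
On $E$, Lemma~\ref{lem:well}(ii) and the triangle inequality give
\[
V(G')\le2Z_{G'}(\sigma',2m)\le2Z_{G'}(\sigma,100m).
\]
The right side no longer involves $\sigma'$.

Write $G'=(1-t)G+aW$, where $a^2\le2t$ and $W$ is independent of $G$. Let $\mu(\tau)=e^{\beta H_G(\tau)}/V(G)$, a probability measure on the ball of radius $100m$ around $\sigma$, and set
\[
Y=\sum_\tau\mu(\tau)\,e^{\beta a(H_W(\tau)-H_W(\sigma))}.
\]
Since $H_{G'}=H_G-tH_G+aH_W$, Lemma~\ref{lem:well}(i) shows that on $E$,
\[
\frac{V(G')}{V(G)}\le2Y\exp\Big(-\frac{\beta tN}{40}+\beta aH_W(\sigma)\Big).
\]
So the event on the right of \eqref{eq:exch} implies that $aH_W(\sigma)\ge tN/80$ or $Y\ge\frac12e^{\beta tN/80}$.

Condition on $G$, which determines $\sigma$ and $\mu$. The centered Gaussian $aH_W(\sigma)$ has variance at most $2tN$, so the first alternative has probability at most $e^{-c_1tN}$. The difference $H_W(\tau)-H_W(\sigma)$ has variance at most $8\Delta(\sigma,\tau)\le800m$. Using $\beta\delta\le2\cdot10^{-10}$ from \eqref{eq:c0},
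\[
\E[Y\mid G]\le\exp(800\beta^2t\delta N)\le e^{\beta tN/160}.
\]
By Markov's inequality, the second alternative has probability at most $2e^{-\beta tN/160}\le2e^{-c_1tN}$. Substituting into \eqref{eq:exch} finishes the proof.
\end{proof}

\section{Exponential Bounds for Polynomials}\label{sec:poly}

In this section we prove parts \ref{it:ptf} and \ref{it:norm} of Theorem~\ref{thm:main}.

\subsection{Counting Outputs}

We use Warren's theorem \cite[Theorem 3]{War}: if $n\ge j\ge1$ and $d\ge1$, then $n$ real polynomials of degree at most $d$ in $j$ variables realize at most $(4edn/j)^j$ sign vectors at points where none of them vanishes. The same bound holds with our convention $\sign(0)=1$. Indeed, fix one point for each realized vector, and add a sufficiently small positive constant to every polynomial.

The sampling argument of Dudley \cite{Dud} turns this into a covering bound that does not depend on $N$.

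\begin{lemma}\label{lem:cover}
Let $j,d\ge1$ and let $Q:\R^j\to\R^N$ be a polynomial of degree at most $d$. Then $\{\sign Q(y):y\in\R^j\}$ is covered by at most $\big(C\frac d\delta\log\frac d\delta\big)^j$ Hamming balls of radius $m$.
\end{lemma}
\begin{proof}
Take a maximal subset with pairwise distances greater than $m$, and let $M$ be its size. The balls of radius $m$ around its points cover the set. Sample $n=j+\lceil2\delta^{-1}\log M\rceil$ coordinates uniformly with replacement. Two given points of the subset agree on all of them with probability at most $e^{-\delta n}\le M^{-2}$. Hence some sample distinguishes all $M$ points, and Warren's theorem gives $M\le(4edn/j)^j$.

With $x=M^{1/j}$ and $K=8ed/\delta$, this implies $x\le K(1+\log x)$. Since $1+\log x\le2\sqrt x$, we get $x\le4K^2$, and then $x\le K(1+\log(4K^2))$.
\end{proof}

\subsection{Restriction to a Random Sphere}

Let $\Lambda_d=C\frac d\delta\log\frac d\delta$, with $C$ large enough that the bound of Lemma~\ref{lem:cover} for degree $3d$ is at most $\Lambda_d^j$.

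\begin{proposition}\label{prop:sphere}
Let $s\in(0,1/2]$ and $G=\sqrt{1-s}\,X+\sqrt s\,W$, where $X,W$ are independent standard Gaussian matrices. Let $d\ge1$ and $\ell\ge0$. Let $P_X:\R^{N\times N}\times\R^\ell\to\R^N$ be a polynomial of degree at most $d$, whose coefficients are measurable functions of $X$. Then for every selection rule $\sigma$,
\begin{equation}\label{eq:sphere}
\P\big[G\in\cE_\sigma,\ \exists z\in\R^\ell:\Delta(\sigma(G),\sign P_X(W,z))\le m\big]\le5\Lambda_d^{\ell/2}\exp(-csN/\Lambda_d^2).
\end{equation}
\end{proposition}

The event is measurable, since for each value of $\sigma(G)$ the condition on $z$ defines a semialgebraic set of coefficients and matrices $W$.

\begin{proof}
Let $q$ be the probability in \eqref{eq:sphere} and write $\Lambda=\Lambda_d$. Fix an integer $k\ge1$, and let $\nu$ be the uniform probability measure on the unit sphere $\mathbb S^k\subset\R^{k+1}$. Take independent copies $W_0,\dots,W_k$ of $W$, independent of $X$, and define
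\[
W_u=\sum_{i=0}^ku_iW_i,\qquad G_u=\sqrt{1-s}\,X+\sqrt s\,W_u,\qquad u\in\mathbb S^k .
\]
Let $A\subseteq\mathbb S^k$ be the set of $u$ for which $(X,W_u)$ satisfies the event in \eqref{eq:sphere}. Each $(X,W_u)$ has the law of $(X,W)$, so $\E\nu(A)=q$. We bound in two ways the quantity
\[
\Pi=\nu^{\otimes2}\big\{(u,u')\in A^2:\Delta(\sigma(G_u),\sigma(G_{u'}))\le4m\big\}.
\]

\emph{Lower bound.} Fix $X,W_0,\dots,W_k$. Parametrize the sphere, minus one point, by
\[
u(y)=\frac{(2y,\|y\|^2-1)}{\|y\|^2+1},\qquad y\in\R^k.
\]
Then $(1+\|y\|^2)^dP_X(W_{u(y)},z)$ is a polynomial of degree at most $3d$ in the $k+\ell$ variables $(y,z)$. It has the same signs as $P_X(W_{u(y)},z)$. By Lemma~\ref{lem:cover} and the definition of $A$, the states $\sigma(G_u)$ for almost every $u\in A$ lie in at most $\Lambda^{k+\ell}$ balls of radius $2m$. Partition $A$ according to the first ball containing $\sigma(G_u)$. Cauchy--Schwarz gives $\Pi\ge\nu(A)^2/\Lambda^{k+\ell}$, and so
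\begin{equation}\label{eq:lower}
\E\Pi\ge q^2/\Lambda^{k+\ell}.
\end{equation}

\emph{Upper bound.} Fix $u,u'$ at angle $\theta$. The pair $(G_u,G_{u'})$ is $(1-t)$-correlated with $t=s(1-\cos\theta)\in[s\theta^2/5,1]$. Under $\nu^{\otimes2}$, the angle has density proportional to $\sin^{k-1}\theta$ on $[0,\pi]$. The normalizing constant is at least $2\int_0^{\pi/2}\sin^{k-1}\theta\cos\theta\,d\theta=2/k$. Fubini's theorem and Proposition~\ref{prop:pair} give
\begin{equation}\label{eq:upper}
\E\Pi\le3k\int_0^\infty\theta^{k-1}e^{-c_1sN\theta^2/5}\,d\theta=3\,\Gamma\Big(\frac k2+1\Big)\Big(\frac5{c_1sN}\Big)^{k/2}\le3\Big(\frac{5k}{c_1sN}\Big)^{k/2}.
\end{equation}

Let $x=c_1sN/(5e^2\Lambda^2)$. If $x\ge1$, take $k=\lfloor x\rfloor$. Then \eqref{eq:lower} and \eqref{eq:upper} give $q^2\le3\Lambda^\ell e^{-k}$, so $q\le5\Lambda^{\ell/2}e^{-x/2}$. If $x<1$, this last bound is trivial.
\end{proof}

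\subsection{Proof of Theorem~\ref{thm:main}\ref{it:ptf} and \ref{it:norm}}

Part \ref{it:ptf} follows from the case $\ell=0$ of the next theorem, applied conditionally on $(\omega,U)$ to the polynomial $\cA^\circ(\cdot,\omega)-U$.

\begin{theorem}\label{thm:advice}
Let $P:\R^{N\times N}\times\R^\ell\to\R^N$ be any polynomial of degree at most $D$, where $D\ge1$. The probability that $\sign P(G,z)$ lies within Hamming distance $\delta N$ of $S(\gamma,\delta;G)$ for some $z\in\R^\ell$ is at most
\[
C\,(CD/\delta)^\ell\exp\Big(-\frac{c\,\delta^2N}{D^2\log^2(D/\delta)}\Big).
\]
\end{theorem}
\begin{proof}
Let $\sigma(G)$ be the lexicographically first element of $S(G)$ within distance $m$ of some $\sign P(G,z)$, or $(1,\dots,1)$ if there is none. Apply Proposition~\ref{prop:sphere} with $s=1/2$, $d=D$ and $P_X(W,z)=P((X+W)/\sqrt2,z)$. Note that $\Lambda_D^{1/2}\le CD/\delta$. By Lemma~\ref{lem:good}, the additional term $\P[G\notin\cG]$ is absorbed by adjusting constants.
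\end{proof}

For \ref{it:norm} we use that a polynomial has small effective degree in $W$ when $s$ is small. Gaussian restrictions of this kind are studied in \cite{KM}.

\begin{lemma}\label{lem:zoom}
Let $f:\R^{N\times N}\to\R^N$ be a polynomial of degree at most $D$, let $1\le d\le D$ be integers, and set $s=d/(2eD)$. Write $G=\sqrt{1-s}\,X+\sqrt s\,W$ as above. There is a polynomial $\tilde f(X,W)$, of degree at most $d$ in $W$, such that
\[
\E\|f(G)-\tilde f(X,W)\|^2\le2^{-d}\,\E\|f(G)\|^2 .
\]
\end{lemma}
\begin{proof}
Expand $f(G)$ in Hermite polynomials of $W$. Let $w_i$ be the squared $L^2$ norm of the degree $i$ part, and let $\tilde f$ be the sum of the parts with $i\le d$. Replacing $W$ by a $\rho$-correlated copy, with $X$ unchanged, replaces $G$ by a $(1-s+s\rho)$-correlated copy. By \eqref{eq:hermite},
\[
\sum_iw_i\rho^i=\sum_{j\le D}b_j(1-s+s\rho)^j\qquad\text{for all }\rho\in[0,1].
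\]
Comparing coefficients gives $\sum_{i>d}w_i=\sum_jb_j\,\P[\mathrm{Bin}(j,s)>d]$. Each of these probabilities is at most $\binom Dds^d\le(eDs/d)^d=2^{-d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{it:norm}]
We claim that for every integer $d\ge1$,
\begin{equation}\label{eq:trade}
p\le\frac{\sqrt B}\delta\,2^{-d/2}+C\exp\Big(-\frac{c\,\delta^2N}{Dd\log^2(d/\delta)}\Big).
\end{equation}
For $d>D$ this follows from \ref{it:ptf}. For $d\le D$, apply Lemma~\ref{lem:zoom} to $f=\cA^\circ(\cdot,\omega)$ for each $\omega$. The threshold $U_i$ separates two given numbers with probability at most half their distance. Hence by Cauchy--Schwarz,
\[
\E\,\Delta\big(\sign(f-U),\sign(\tilde f-U)\big)\le\tfrac12\E\|f-\tilde f\|_1\le N\sqrt B\,2^{-d/2}.
\]
So this distance exceeds $m$ with probability at most the first term of \eqref{eq:trade}. Now condition on $(\omega,U)$, and apply Proposition~\ref{prop:sphere} with $\ell=0$, $s=d/(2eD)$, $\sigma=\cA(\cdot,\omega,U)$ and $P_X=\tilde f(X,\cdot)-U$. Together with Lemma~\ref{lem:good}, this bounds the probability of success with distance at most $m$ by the second term. This proves \eqref{eq:trade}.

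Let $R=\delta\sqrt{N/D}/\log(eN/D)$. If $R<1$ the statement is trivial. Otherwise take $d=\lceil R\rceil\le2R$. Then $d/\delta\le eN/D$, so the exponent in the second term of \eqref{eq:trade} has magnitude at least $cR^2/d\ge cR/2$. Both terms are therefore at most $C\sqrt B\delta^{-1}e^{-cR}$.
\end{proof}

\begin{remark}\label{rem:barrier}
Any argument that uses only \eqref{eq:pair} must lose a power of $D$ in the exponent. Let $n=\lfloor N/100\rfloor$, let $D\le n$ be odd, and let $b\in\{-1,1\}^n$ be the signs of $n$ entries of $G$. Let each coordinate of $\sigma(G)$ be a product of $D$ coordinates of $b$, chosen uniformly with replacement. Almost surely, $\sigma(G)$ is the sign of a degree $D$ polynomial.

Two values of $b$ at distance at least $n/D$ give different values of $\sigma_i$ with probability at least $(1-e^{-2})/2$. By Hoeffding's inequality and a union bound, we can fix the products so that all such pairs give outputs at distance at least $N/4$. A greedy construction gives a code in $\{-1,1\}^n$ with distance at least $n/D$ and density at least $(eD)^{-n/D}$. Let $\cE$ be the event that $b$ is a codeword. With $\cE$ in place of $\cE_\sigma$, the event in \eqref{eq:pair} forces $b=b'$, which has probability $(1-\arccos(1-t)/\pi)^n\le e^{-c_1tN}$. So \eqref{eq:pair} holds, although $\P[\cE]\ge\exp(-(N/D)\log(eD))$.
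\end{remark}

\section{Hardness for Vanishing Gaps}\label{sec:small}

We now prove parts \ref{it:lip} and \ref{it:small}. Randomized rounding can turn a squared distance $\eps N$ into a Hamming distance of order $\sqrt\eps N$. This loss would stop the argument at $\gamma\approx N^{-1/4}$. We avoid it by showing that a successful output is close to the unrounded vector. A related use of the separation between solutions to control rounding appears in \cite{MS}.

Write $\bar x$ for the Euclidean projection of $x$ onto $[-1,1]^N$.

\begin{lemma}\label{lem:round}
Fix $G\in\cG$ and $x\in\R^N$, and let $\sigma=\sign(x-U)$. Then
\[
\P\big[\sigma\in S(G),\ \|\sigma-\bar x\|^2>24m\big]\le2e^{-m/3}.
\]
\end{lemma}
\begin{proof}
The $\sigma_i$ are independent with means $\bar x_i$. Let $v=\frac12\sum_i(1-\bar x_i^2)$. If $v\le6m$, then $\|\sigma-\bar x\|^2$ is a sum of independent $[0,4]$-valued variables with mean $2v\le12m$. By a Chernoff bound it exceeds $24m$ with probability at most $e^{-m}$.

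If $v>6m$, form $\tau$ by resampling each $U_i$ independently with probability $6m/v$. Then $\Delta(\sigma,\tau)$ is a sum of independent Bernoulli variables with mean $6m$. It lies outside $[3m,100m]$ with probability at most $2e^{-3m/4}$. The states $\sigma,\tau$ are conditionally IID given the resampled set and the thresholds outside it. Jensen's inequality and Lemma~\ref{lem:well}(iii) now give
\[
\P[\sigma\in S(G)]^2\le\P[\sigma,\tau\in S(G)]\le2e^{-3m/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{it:lip} and \ref{it:small}]
For $t\in[0,1]$ and independent standard Gaussian matrices $X,W,W'$, set $G=\sqrt{1-t}\,X+\sqrt t\,W$ and $G'=\sqrt{1-t}\,X+\sqrt t\,W'$. This pair is $(1-t)$-correlated. Let $x,x'$ be the outputs of $\cA^\circ$ on $G,G'$ and let $\sigma,\sigma'$ be their roundings, using the same $(\omega,U)$. Define
\[
F=\{G\in\cG,\ \sigma\in S(G),\ \|\sigma-\bar x\|^2\le24m\},
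\]
and define $F'$ likewise. Lemmas~\ref{lem:good} and \ref{lem:round} give $p\le\P[F]+Ce^{-cm}$.

Given $(X,\omega,U)$, the events $F,F'$ are independent and equally likely, so $\P[F\cap F']\ge\P[F]^2$. If both hold and $\|x-x'\|^2\le m$, then
\[
\Delta(\sigma,\sigma')=\tfrac14\|\sigma-\sigma'\|^2\le\tfrac14(2\sqrt{24}+1)^2m\le50m .
\]
Applying Proposition~\ref{prop:pair} conditionally on $(\omega,U)$, we obtain
\begin{equation}\label{eq:two}
p\le\big(6e^{-c_1tN}+\P[\|x-x'\|^2>m]\big)^{1/2}+Ce^{-cm}.
\end{equation}

For \ref{it:lip}, take $t=\delta/(8L^2)$ and condition on $(X,\omega)$. By the Gaussian Poincar\'e inequality each $x_i$ has variance at most $L^2t$. So the conditional mean of $\|x-x'\|^2$ is at most $2L^2tN=m/4$. The function $\|x-x'\|$ of $(W,W')$ has Lipschitz constant at most $L\sqrt{2t}=\sqrt\delta/2$. Gaussian concentration gives $\P[\|x-x'\|^2>m]\le e^{-N/2}$, and \eqref{eq:two} yields \ref{it:lip}.

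For \ref{it:small}, let $u=BD/m$. We may assume $u<1$. Since $u\ge1/m\ge1/N$, the choice $t=\log(1/u)/(c_1N)$ lies in $[0,1]$. By \eqref{eq:hermite}, $\E\|x-x'\|^2\le2tDBN$. Markov's inequality and \eqref{eq:two} give
\[
p\le\big(6u+2c_1^{-1}u\log(1/u)\big)^{1/2}+Ce^{-c/u}\le Cu^{1/3}.\qedhere
\]
\end{proof}

\section{Algorithms at the Threshold}\label{sec:alg}

In this section we prove Theorem~\ref{thm:alg}. Throughout, $N$ is large.

\subsection{Local Search with Collective Flips}

For $\gamma\in[N^{-1/2},1]$, set
\[
\lambda=\log(e/\gamma),\qquad\alpha=c_2/\lambda,\qquad n=n(\gamma)=\lceil C_1\gamma^2\lambda N\rceil .
\]
Here $c_2\le1/2$ is a small absolute constant, and $C_1$ is large depending on $c_2$. Note that $\alpha n\ge c_2C_1\gamma^2N\ge c_2C_1$. Also $n\ge\frac12C_1\log N$, since $\gamma^2\lambda$ is increasing in $\gamma$.

Suppose $\sigma$ has at least $2n$ fields below $\gamma$. Choose disjoint sets $I_1,I_2$ of $n$ such spins each, and sample $T=T_1\cup T_2$ as follows. Put each $i\in I_1$ in $T_1$ independently with probability $\alpha$. With $M_{ij}=\sigma_i\sigma_jJ_{ij}$, compute
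\[
Y_j=\sum_{i\in T_1}M_{ij},\qquad I_+=\{j\in I_2:Y_j>0\}.
\]
Then put each $j\in I_+$ in $T_2$ independently with probability $\alpha$.

\begin{lemma}\label{lem:move}
With probability $1-o(1)$ over $G$, we have $\E_T[H_G(\sigma^T)-H_G(\sigma)]\ge\gamma$ simultaneously for all such $\gamma,\sigma,I_1,I_2$.
\end{lemma}
\begin{proof}
We use two events of probability $1-o(1)$. First, by \eqref{eq:net} and a union bound over sizes, every nonempty $I$ satisfies $\|J_I\|\le C\sqrt{|I|\log(eN/|I|)/N}$. Second, for all disjoint $I_1,I_2$ of any common size $n\ge C\log N$, at least half of the entries of $J$ in $I_1\times I_2$ are \emph{large}, meaning $|J_{ij}|\ge1/(2\sqrt N)$. Indeed, each entry is large with probability above $0.7$. Hoeffding's inequality gives failure probability $e^{-cn^2}$ for each of the at most $N^{2n}$ pairs of sets.

Let $I=I_1\cup I_2$, so that $\|J_I\|\le C\sqrt{n\lambda/N}$. Since $M$ has zero diagonal and $2\max(Y_j,0)=|Y_j|+Y_j$,
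\begin{align*}
\E_T\la\sigma_T,J\sigma_T\ra
&=\alpha\sum_{j\in I_2}\E_T|Y_j|+\alpha^2\,\E_T\big[\la\one_{I_1},M\one_{I_1}\ra+\la\one_{I_1},M\one_{I_2}\ra+\la\one_{I_+},M\one_{I_+}\ra\big]\\
&\ge\alpha\sum_{j\in I_2}\E_T|Y_j|-C\alpha^2n\sqrt{n\lambda/N}.
\end{align*}

At least $n/3$ columns $j\in I_2$ have at least $n/4$ large entries in the rows $I_1$. Fix such a column, and let $Y_j'$ be computed from an independent copy $T_1'$ of $T_1$. Given the symmetric difference of $T_1$ and $T_1'$, the variable $Y_j-Y_j'$ is the sum of the corresponding entries with independent uniform signs. The number of large entries in this sum is binomial with mean at least $\alpha n/4\ge8$. By Chebyshev's inequality, it is at least $\alpha n/8$ with probability at least $1/2$. Khintchine's inequality then gives
\[
\E_T|Y_j|\ge\tfrac12\E|Y_j-Y_j'|\ge c\sqrt{\alpha n/N}.
\]
Therefore, choosing $c_2$ small and then $C_1$ large,
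\[
\E_T\la\sigma_T,J\sigma_T\ra\ge\alpha n\sqrt{\alpha n/N}\,(c-C\sqrt{c_2})\ge3\alpha n\gamma .
\]
On the other hand, $\E_T\sum_{i\in T}h_i\le\gamma\,\E_T|T|\le2\alpha n\gamma$. By \eqref{eq:flip}, the expected gain is at least $2\alpha n\gamma\ge\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}\ref{it:a}]
Start from any state and repeat the following for at most $7N^2$ rounds.
\begin{enumerate}
\item If some $h_i<-1/N$, flip that spin.
\item Otherwise, if some power of two $\gamma\in[N^{-1/2},1]$ has at least $2n(\gamma)$ fields below it, draw $N^2$ independent samples of $T$ and move to the best $\sigma^T$.
\item Otherwise, stop.
\end{enumerate}
Assume the conclusion of Lemma~\ref{lem:move} and $\|J\|\le12$, so that $|H_G|\le6N$. The gain from a sample $T$ is at most $12N$ and has mean at least $\gamma$. It is thus at least $\gamma/2$ with probability at least $\gamma/(24N)$. Hence each round that does not stop raises $H_G$ by at least $2/N$, except with probability $e^{-\sqrt N/24}$. At most $6N^2$ such increases are possible, so the algorithm reaches step 3 with probability $1-o(1)$. This gives the claim when $\gamma$ is a power of two. For other $\gamma$, round up to the next power of two.
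\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}\ref{it:c}]
Sample $G_0$ that is $\sqrt{1-\gamma^2}$-correlated with $G$, and output the state $\sigma$ that \ref{it:a} finds for $G_0$. Write $G=\sqrt{1-\gamma^2}\,G_0+\gamma W$, with $W$ independent of $(G_0,\sigma)$. Condition on $(G_0,\sigma)$ satisfying the conclusion of \ref{it:a}, and let $h_i^0\ge-\gamma$ be the fields of $\sigma$ in $G_0$.

The fields of $\sigma$ in $W$ are centered Gaussians with variances in $[1,2]$ and covariances $2/N>0$. By Slepian's inequality, the probability that $\sigma$ is $\gamma$-gapped for $G$ is at least the product of the marginal probabilities. By the Gaussian tail bound, the $i$-th marginal is at least $\exp(-Ce^{-h_i^0/\gamma})$. Finally,
\[
\sum_ie^{-h_i^0/\gamma}\le\sum_{j\ge1}e^{2-j}\,|\{i:h_i^0<j\gamma\}|\le\sum_{j\ge1}e^{2-j}\,Cj^2\gamma^2\log(e/\gamma)N\le C\gamma^2\log(e/\gamma)N .
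\]
The middle inequality follows from \ref{it:a} when $j\gamma\le1$, and is trivial when $j\gamma>1$.
\end{proof}

\subsection{Removing the Last Violations}

We need an anti-concentration bound for a maximum of minima that does not depend on the number of terms in the maximum. It is a Gaussian analog of the standard bound on the total influence of a DNF of bounded width \cite[Chapter 4]{OD}.

\begin{lemma}\label{lem:anti}
Let
\[
\phi(x)=\max_a\min_{e\in E_a}(s_{a,e}x_e-\theta_{a,e}),
\]
where $a$ ranges over a finite nonempty set, each $E_a$ is a nonempty set of at most $r$ coordinates, $s_{a,e}\in\{-1,1\}$ and $|\theta_{a,e}|\le b$. If $\xi$ is a standard Gaussian vector and $0<\eps\le1$, then
\[
\P[|\phi(\xi)|\le\eps]\le2\eps r(b+2).
\]
\end{lemma}
\begin{proof}
Outside finitely many hyperplanes, $\phi$ locally equals some $\pm x_e-\theta$. So $\sum_e|\partial_e\phi|=1$ almost everywhere, and
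\[
\P[|\phi(\xi)|\le\eps]=\sum_e\E\big[|\partial_e\phi(\xi)|\,\one\{|\phi(\xi)|\le\eps\}\big].
\]
Fix $e$, condition on the other coordinates, and let $\psi$ be the resulting piecewise linear function of $x_e$. Let $\varphi$ be the standard Gaussian density. By a change of variables, the conditional expectation of the $e$-th term is
\[
\int_{-\eps}^\eps\ \sum_{t:\,\psi(t)=y,\ \psi'(t)\ne0}\varphi(t)\,dy .
\]
Each term of the maximum involves $x_e$ at most once. Hence $\{\psi\ge y\}$ is either $\R$ or a disjoint union of at most two half-lines. Each $t$ in the sum is an endpoint of one of these half-lines, and satisfies $|t|\le b+1$. By the Mills ratio bound, $\varphi(t)$ is at most $|t|+1$ times the Gaussian measure of either half-line ending at $t$.

Call $e$ \emph{pivotal} at level $y$ if $\phi(\xi)\ge y$ but $\phi<y$ somewhere on the line through $\xi$ in direction $e$. We have shown that the $e$-th term is at most $(b+2)\int_{-\eps}^\eps\P[e\text{ is pivotal at level }y]\,dy$. If $a$ attains the maximum at $\xi$, then every pivotal coordinate lies in $E_a$. So at most $r$ coordinates are pivotal, and summing over $e$ finishes the proof.
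\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}\ref{it:b}]
Let $b=2\sqrt{\log N}$, $\eps=\log^{-3}N$, $r=\lceil C\log^2N\rceil$ for a large constant $C$, and $K=N^{3r+1}$. Choose a uniformly random matching $\cM$ on $[N]$ with $\lfloor N/2\rfloor$ edges. The variables $\xi_e=\sqrt{N/2}\,J_e$ for $e\in\cM$ are IID standard Gaussians.

For $a=1,\dots,K$, the algorithm replaces $\xi$ by a fresh copy $\xi^a$ and runs the search from \ref{it:a} on the modified matrix $J$, obtaining $\sigma^a$. It outputs any $\sigma^a$ that is $\gamma$-gapped for the true instance. The running time is $\exp(O(\log^3N))$.

For the analysis, add a run $a=0$ on the true instance, with $\xi^0=\xi$. Given $\cM$ and the couplings outside $\cM$, the runs $(\xi^a,\sigma^a)$ for $0\le a\le K$ are IID.

\emph{Certificates.} If the rescaled couplings on $\cM$ are set to $x\in\R^\cM$, then for $e=\{i,j\}\in\cM$,
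\[
\sqrt{N/2}\,\min\big(h_i(\sigma^a),h_j(\sigma^a)\big)=s_{a,e}x_e-\theta_{a,e},
\]
where $s_{a,e}=\sigma_i^a\sigma_j^a$ and $\theta_{a,e}$ does not depend on $x$. If $N$ is odd, the field of the unmatched spin does not depend on $x$ either. Let $E_a=\{e:\theta_{a,e}>-b-1\}$. For $e\notin E_a$ and $\|x\|_\infty\le b$, the displayed quantity is at least $1$.

Call run $a$ \emph{regular} if $\|\xi^a\|_\infty\le b$, the conclusion of \ref{it:a} holds for its input, and the unmatched spin (if any) has field at least $\sqrt{2/N}$. Run $0$ is regular with probability $1-o(1)$. For the last condition, note that the unmatched spin is uniform and independent of $(J,\sigma^0)$, while \ref{it:a} leaves only $O(\log N)$ fields below $\sqrt{2/N}$.

In a regular run, each $e\in E_a$ contains a spin whose field at $x=\xi^a$ is below $(2b+1)\sqrt{2/N}$. So \ref{it:a} gives $|E_a|\le r$. It also gives
\begin{equation}\label{eq:own}
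s_{a,e}\xi_e^a-\theta_{a,e}\ge-N^{-1/2}\qquad\text{for all }e\in\cM,
\end{equation}
and hence $|\theta_{a,e}|\le b+1$ for $e\in E_a$. Put $\bar\theta_{a,e}=\lceil N\theta_{a,e}\rceil/N$. The \emph{certificate} of a regular run is the set of triples $(e,s_{a,e},\bar\theta_{a,e})$ with $e\in E_a$. There are fewer than $N^3$ possible triples, and so at most $N^{3r}$ possible certificates.

\emph{The best margin.} Define
\[
\phi(x)=\max_{a\ge1\text{ regular}}\ \min_{e\in E_a}(s_{a,e}x_e-\bar\theta_{a,e}),
\]
with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. If $\|\xi\|_\infty\le b$ and $\phi(\xi)\ge\eps$, then some $\sigma^a$ with $a\ge1$ has all of its true fields at least $\eps\sqrt{2/N}\ge\gamma$, and the algorithm succeeds.

Among the $K+1$ runs, at most $N^{3r}$ are regular with a certificate that no other run shares. By exchangeability, run $0$ is one of them with probability at most $1/N$. So with probability $1-o(1)$, run $0$ is regular and shares its certificate with some run $a\ge1$. In that case \eqref{eq:own} gives
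\[
\phi(\xi)\ge-N^{-1/2}-N^{-1}\ge-\eps .
\]

Given $\cM$, the function $\phi$ is independent of $\xi$. It is either identically $\pm\infty$ or of the form in Lemma~\ref{lem:anti}, with thresholds bounded by $b+2$. Hence
\[
\P[|\phi(\xi)|\le\eps]\le2\eps r(b+4)=O(\log^{-1/2}N).
\]
Thus $\phi(\xi)>\eps$ with probability $1-o(1)$, which completes the proof.
\end{proof}

\end{document}
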